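\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,bbm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Skip}{\mathrm{skip}}
\newcommand{\Clip}{\mathrm{clip}}
\DeclareMathOperator*{\argmin}{argmin}

\title{uniINF Revisited: A Short Best-of-Both-Worlds Proof\\ for Parameter-Free Heavy-Tailed MABs}
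\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the Best-of-Both-Worlds (BoBW) guarantee of \texttt{uniINF}, the algorithm of Chen, Huang, Dai, and Huang for Heavy-Tailed Multi-Armed Bandits (HTMAB) with unknown parameters $(\sigma,\alpha)$. The algorithm and the assumptions on the losses are unchanged. The original analysis bounds three sums separately in each of two environments. We dominate all three by one sum, and control that sum by one deterministic inequality with a free parameter. Two values of the parameter give the adversarial and the stochastic rate. The resulting bound is explicit and holds at every scale $\sigma$. It contains an additive $\gO(K\log T)$ term, absent from the original statement, which matters only for small losses and which we prove is necessary for this algorithm.
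\end{abstract}

\section{Introduction}

In the Multi-Armed Bandits (MAB) problem, a player chooses among $K$ arms for $T$ rounds and sees only the losses of the chosen arms. The Heavy-Tailed version (HTMAB), due to \citet{bubeck2013}, replaces boundedness of the losses by the moment condition $\E[|\ell|^\alpha]\le\sigma^\alpha$ for some $\alpha\in(1,2]$. Two kinds of adaptivity are of interest. An algorithm is \textit{Parameter-Free} if it uses neither $\sigma$ nor $\alpha$. It has the \textit{Best-of-Both-Worlds} (BoBW) property \citep{bubeck2012} if it is nearly optimal for both stationary and time-varying loss distributions, without being told which it faces.

\citet[Theorem~3]{chen2025} showed that their algorithm \texttt{uniINF} has both properties, under a sign condition on the tail of the optimal arm. The algorithm takes a few lines to state, but its analysis fills four appendices. This suggests the following question:

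\begin{center}
\textit{\textbf{Can both guarantees of uniINF be read off from one elementary inequality?}}
\end{center}

A proof has three obstacles to overcome:
\textit{i)} the loss estimates can be large and negative, yet the stability bound must vanish as the player concentrates on one arm;
\textit{ii)} skipping large losses creates a bias, which the moment condition controls well only after the skipping threshold has grown; and
\textit{iii)} that threshold is random, and it need not ever become large.

\medskip
\noindent\textbf{Our contribution.}
We show that the answer is yes. Table~\ref{table} compares the two proofs.
\begin{itemize}
\item We charge the stability term, the penalty term, and the skipping error of round $t$ to a single product $Y_tr_t$ (Sections~\ref{sec:alg} and~\ref{sec:decomp}). For the stability term, a known loss-shifting device removes all analysis of Lagrange multipliers (Section~\ref{sec:main-regret}).
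\item We bound $\sum_t Y_tr_t$ on every sample path by comparing $r_t$ with $Y_t/M$, for a free parameter $M$ (Section~\ref{sec:charge}). This one comparison settles obstacles \textit{ii)} and \textit{iii)}. The type of environment enters only in the final choice of $M$ (Section~\ref{sec:tune}).
\item Separately from the proof, we show that neither the additive term nor the extra logarithm in our stochastic bound can be removed for \texttt{uniINF} (Appendix~\ref{app:tight}).
\end{itemize}

\begin{table}[t]
\caption{Overview of the Two Analyses of \texttt{uniINF}}
\label{table}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.22\textwidth}|p{0.39\textwidth}|p{0.28\textwidth}|}\hline
\textbf{Step} & \textbf{\citet{chen2025}} & \textbf{This paper}\\\hline
One-round stability & Closeness of iterates by cases on the multipliers, then implicit differentiation and a mean-value argument & One identity and two bounds on $\log$ (Lemma~\ref{lem:ftrl})\\\hline
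Stability, penalty, and skipping error & Three sums & One sum, Eq.~\eqref{eq:reduction}\\\hline
Growth of $S_t$ & A bound on $\E[S_{T+1}]$ and three stopping-time arguments & One pathwise inequality (Lemma~\ref{lem:charge})\\\hline
Two environments & Six intermediate theorems & Two values of $M$ in Eq.~\eqref{eq:master}\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Heavy-Tailed Multi-Armed Bandits.}
The closest work is \citet{chen2025}, and we know of no other proof of their theorem. Besides the algorithm, we take from them the three-term regret decomposition and the use of the sign condition, which goes back to \citet{huang2022}. We also take their observation that $S_t$ grows geometrically on skipped rounds, so that few skips occur below a given level (their Lemma~12). Our Lemma~\ref{lem:charge} extends this count to all rounds, skipped or not, which makes their other summation arguments unnecessary. BoBW results under heavy tails have since been obtained for linear bandits \citep{zhao2025} and Markov decision processes \citep{chen2026}.

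\medskip
\noindent\textbf{Best-of-Both-Worlds Algorithms.}
The ingredients of Lemma~\ref{lem:ftrl} are known. \citet{wei2018} subtracted the observed loss from every coordinate of the loss estimate to obtain a BoBW bound for the log-barrier with bounded losses. The coordinatewise stability bound $a-\log(1+a)$ appears, for example, in \citet{ito2022}. We only observe that the threshold of \texttt{uniINF} is exactly what these two devices require. Absorbing a fraction of the regret into the left-hand side is the usual self-bounding argument \citep{gaillard2014,wei2018,zimmert2019}.

\medskip
\noindent\textbf{Parameter-Free Learning with Heavy Tails.}
\citet{genalti2024} proved that the known-parameter bandit rates cannot be attained adaptively without a further assumption. For stochastic bandits, \citet{genalti2026} study what is possible without one, and \citet{do2026} study which assumptions suffice. With full information, \citet{shibukawa2026} pay for both stability and truncation with $\min\{x^2/s,|x|\}\le s^{1-\alpha}|x|^\alpha$, and our charge is a close relative of this quantity. Their algorithms add it directly to the scale $s$. In \texttt{uniINF} the increments of the scale are clipped, so the scale does not dominate the total charge, and Lemma~\ref{lem:charge} is needed.

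\section{Preliminaries: Heavy-Tailed Multi-Armed Bandits}

\noindent\textbf{Notations.}
Write $[n]=\{1,\dots,n\}$ and $\log_+v=\max\{\log v,0\}$, with natural logarithms. Let $\Delta^{[K]}_+$ be the set of probability vectors on $[K]$ with positive entries. As in the formal statement of \citet[Appendix~F]{chen2025}, constants in $\gO$ may depend on $\alpha$, and $\wt\gO$ also hides logarithms of $T$ and $\sigma$. We take $K,T\ge2$ and set
\[
B:=K\log T,\qquad\text{so that}\qquad B\ge\tfrac23K>1 .
\]

The environment fixes distributions $\nu_{t,i}$ in advance. The losses $\ell_{t,i}\sim\nu_{t,i}$ are independent and satisfy $\E[|\ell_{t,i}|^\alpha]\le\sigma^\alpha$ for unknown $\alpha\in(1,2]$ and $\sigma>0$. In particular, $\E[|\ell_{t,i}|]\le\sigma$. In round $t$, the player computes a distribution $\vx_t$ from the history $\gF_{t-1}$, draws $i_t\sim\vx_t$ independently of $\vl_t$, and observes $\ell_{t,i_t}$. The regret is
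\[
\gR_T:=\max_{i\in[K]}\E\left[\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i})\right]\le2\sigma T,
\]
and an arm attaining the maximum is \textit{optimal}. A general environment is called \textit{adversarial}. It is \textit{stochastic} if $\nu_{t,i}$ does not depend on $t$. The following two assumptions are those of \citet{chen2025}.

\begin{assumption}[Truncated Non-Negative Loss]\label{ass:trunc}
Some optimal arm $i^\ast$ satisfies $\E[\ell_{t,i^\ast}\one[|\ell_{t,i^\ast}|>m]]\ge0$ for all $t\in[T]$ and $m\ge0$.
\end{assumption}

Letting $m\uparrow c$ and using dominated convergence, we also get $\E[\ell_{t,i^\ast}\one[|\ell_{t,i^\ast}|\ge c]]\ge0$ for all $c>0$.

\begin{assumption}[Unique Best Arm]\label{ass:gap}
If the environment is stochastic, then $\Delta_{\min}:=\min_{i\ne i^\ast}\E[\ell_{1,i}-\ell_{1,i^\ast}]>0$.
\end{assumption}

\section{The Algorithm \texttt{uniINF} and Its Per-Round Charge}\label{sec:alg}

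Algorithm~\ref{alg} recalls \texttt{uniINF}. It runs Follow-the-Regularized-Leader (FTRL) on skipped losses with the log-barrier $\psi(\vx):=-\sum_i\log x_i\ge0$, and it tunes the inverse learning rate $S_t$ on clipped losses. In this section, we summarize each round by two numbers $r_t$ and $Y_t$. We call their product the \textit{charge} of the round.

\begin{algorithm}[ht]
\caption{\texttt{uniINF} \citep{chen2025}}
\label{alg}
\begin{algorithmic}[1]
\STATE $S_1\gets4$.
\FOR{$t=1,\dots,T$}
\STATE $\vx_t\gets\argmin_{\vx\in\Delta^{[K]}_+}F_t(\vx)$, where $F_t(\vx):=\sum_{s<t}\langle\wt\vl_s,\vx\rangle+S_t\psi(\vx)$.
\STATE Draw $i_t\sim\vx_t$ and observe $\ell_{t,i_t}$.
\STATE For $i\in[K]$, define (only the losses with $i=i_t$ are used)
\[
C_{t,i}:=\frac{S_t}{4(1-x_{t,i})},\quad
\ell^{\Skip}_{t,i}:=\ell_{t,i}\one[|\ell_{t,i}|<C_{t,i}],\quad
\ell^{\Clip}_{t,i}:=\operatorname{sign}(\ell_{t,i})\min\{|\ell_{t,i}|,C_{t,i}\}.
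\]
\STATE $\wt\ell_{t,i}\gets\ell^{\Skip}_{t,i}\one[i=i_t]/x_{t,i}$ for $i\in[K]$.
\STATE $S_{t+1}^2\gets S_t^2+(\ell^{\Clip}_{t,i_t})^2(1-x_{t,i_t})^2/B$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Loss-to-Threshold Ratio}

Define
\[
r_t:=\min\{|\ell_{t,i_t}|/C_{t,i_t},\,1\}.
\]
The observed loss is skipped exactly when $r_t=1$. Since $(1-x_{t,i_t})|\ell^{\Clip}_{t,i_t}|=S_tr_t/4$, the last line of the algorithm reads
\begin{equation}\label{eq:S}
S_{t+1}=S_t\sqrt{1+r_t^2/(16B)}.
\end{equation}

\subsection{The Effective Loss}

Define
\[
Y_t:=\begin{cases}|\ell_{t,i_t}|&\text{if }i_t\ne i^\ast,\\(1-x_{t,i^\ast})\,|\ell_{t,i^\ast}|&\text{if }i_t=i^\ast.\end{cases}
\]
From $|\ell^{\Skip}_{t,i_t}|\le|\ell^{\Clip}_{t,i_t}|\le|\ell_{t,i_t}|$, we get
\begin{equation}\label{eq:sandwich}
(1-x_{t,i_t})\,|\ell^{\Skip}_{t,i_t}|\le S_tr_t/4\le Y_t .
\end{equation}
Averaging over $i_t$ and using the moment condition gives
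\begin{equation}\label{eq:moment}
\E[Y_t^\alpha\mid\gF_{t-1}]\le\sigma^\alpha\big((1-x_{t,i^\ast})+x_{t,i^\ast}(1-x_{t,i^\ast})^\alpha\big)\le2\sigma^\alpha(1-x_{t,i^\ast}).
\end{equation}

\section{Main Results}

\begin{theorem}[Main Guarantee]\label{thm:main}
Under Assumption~\ref{ass:trunc}, \texttt{uniINF} satisfies
\begin{equation}\label{eq:explicit}
\gR_T\le K\log T\cdot\big(8+10M+192M\log_+M\big)
\end{equation}
with $M=M^{\mathrm{adv}}:=\sigma(T/B)^{1/\alpha}$ in every adversarial environment. In every stochastic environment that also satisfies Assumption~\ref{ass:gap}, the same bound holds with $M=M^{\mathrm{sto}}:=(8\sigma^\alpha/\Delta_{\min})^{1/(\alpha-1)}$. In particular, in the two cases respectively,
\begin{align}
\gR_T&=\wt\gO\big(\sigma K^{1-1/\alpha}T^{1/\alpha}\big)&&\text{for }\sigma^\alpha T\ge K,\label{eq:adv}\\
\gR_T&=\gO\left(K\Big(\frac{\sigma^\alpha}{\Delta_{\min}}\Big)^{\frac1{\alpha-1}}\log T\cdot\log\frac{\sigma^\alpha}{\Delta_{\min}}\right)&&\text{for }\sigma^\alpha\ge2\Delta_{\min}.\label{eq:sto}
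\end{align}
\end{theorem}

Eqs.~\eqref{eq:adv} and~\eqref{eq:sto} are the two rates of \citet[Theorem~3]{chen2025}. The ranges on the right are not written there, but ranges of this kind are implicit. Their Lemma~6 asserts $\E[S_{T+1}]\le2M^{\mathrm{adv}}$, which presupposes $M^{\mathrm{adv}}\ge2$ because $S_{T+1}\ge4$. Their stochastic rate is not positive when $\sigma^\alpha\le\Delta_{\min}$. Appendix~\ref{app:tight} shows that both rates actually fail for very small $\sigma$, where the additive term of Eq.~\eqref{eq:explicit} is needed. Eq.~\eqref{eq:explicit} itself carries no such restriction.

\subsection{Regret Decomposition}\label{sec:decomp}

We first reduce the regret to the total charge:
\begin{equation}\label{eq:reduction}
\gR_T\le2\sigma\min\{K,T\}+4B+2\,\E\left[\sum_{t=1}^TY_tr_t\right].
\end{equation}
For $T<K$ this follows from $\gR_T\le2\sigma T$, so let $T\ge K$. Let $\vy$ be the unit vector at $i^\ast$, and let $\wt y_i:=(1-K/T)y_i+1/T$. Then $\wt\vy\in\Delta^{[K]}_+$ and $\psi(\wt\vy)\le B$. We have $\E[|\wt\ell_{t,i}|]\le\sigma$ and $\E[\wt\vl_t\mid\gF_{t-1}]=\E[\vl^{\Skip}_t\mid\gF_{t-1}]$, so
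\[
\gR_T=\underbrace{\E\sum_{t=1}^T\langle\wt\vy-\vy,\vl_t^{\Skip}\rangle}_{\text{I}}
+\underbrace{\E\sum_{t=1}^T\langle\vx_t-\wt\vy,\wt\vl_t\rangle}_{\text{II}}
+\underbrace{\E\sum_{t=1}^T\langle\vx_t-\vy,\vl_t-\vl_t^{\Skip}\rangle}_{\text{III}} .
\]

\noindent\textbf{Term I. Benchmark Calibration Error.}
Since $\|\wt\vy-\vy\|_1\le2K/T$, this term is at most $2\sigma K$.

\medskip
\noindent\textbf{Term II. Main Regret.}
Section~\ref{sec:main-regret} shows that this term is at most $4B+\E\sum_tY_tr_t$.

\medskip
\noindent\textbf{Term III. Skipping Error.}
In round $t$, arm $i^\ast$ contributes $(x_{t,i^\ast}-1)\,\ell_{t,i^\ast}\one[|\ell_{t,i^\ast}|\ge C_{t,i^\ast}]$. As $x_{t,i^\ast}$ and $C_{t,i^\ast}$ are $\gF_{t-1}$-measurable, Assumption~\ref{ass:trunc} makes its expectation non-positive. The other arms together contribute
\[
\E\big[\ell_{t,i_t}\one[i_t\ne i^\ast,\ r_t=1]\big]\le\E[Y_tr_t].
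\]
Summing over $t$ and adding the three terms gives Eq.~\eqref{eq:reduction}.

\subsection{Analyzing the Main Regret}\label{sec:main-regret}

On the simplex, subtracting $\ell^{\Skip}_{t,i_t}$ from every coordinate of $\wt\vl_t$ does not change the regret. After this shift, Eq.~\eqref{eq:sandwich} says that the $i$-th coordinate times $x_{t,i}/S_t$ has absolute value at most $r_t/4$. The coordinates can then be treated one at a time, whatever their signs. Appendix~\ref{app:ftrl} carries out this short computation from first principles.

\begin{lemma}[Pathwise FTRL Bound]\label{lem:ftrl}
For every $\vu\in\Delta^{[K]}_+$,
\[
\sum_{t=1}^T\langle\vx_t-\vu,\wt\vl_t\rangle\le S_{T+1}\psi(\vu)+\frac18\sum_{t=1}^TS_tr_t^2 .
\]
\end{lemma}

By Eq.~\eqref{eq:S} and $\sqrt{1+v}\le1+v/2$, we have $B(S_{t+1}-S_t)\le S_tr_t^2/32$. Take $\vu=\wt\vy$, and recall that $\psi(\wt\vy)\le B$, $S_1=4$, and $S_tr_t\le4Y_t$. This gives the bound on Term~II:
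\[
\sum_{t=1}^T\langle\vx_t-\wt\vy,\wt\vl_t\rangle\le4B+\frac5{32}\sum_{t=1}^TS_tr_t^2\le4B+\sum_{t=1}^TY_tr_t .
\]

\subsection{Analyzing the Total Charge}\label{sec:charge}

The next lemma is the core of the proof. Each charge is paid for either by $Y_t^\alpha$ or by the growth of $\log S_t$, and the second option is needed only while $S_t$ is small.

\begin{lemma}[Upper Bound on the Total Charge]\label{lem:charge}
For every $M>0$, on every sample path,
\[
\sum_{t=1}^TY_tr_t\le M^{1-\alpha}\sum_{t=1}^TY_t^\alpha+M\,(1+48B\log_+M).
\]
\end{lemma}

\begin{proof}
If $r_t\le Y_t/M$, then $r_t\le r_t^{\alpha-1}\le(Y_t/M)^{\alpha-1}$, because $r_t\le1$ and $0<\alpha-1\le1$. Hence $Y_tr_t\le M^{1-\alpha}Y_t^\alpha$.

In every other round, Eq.~\eqref{eq:sandwich} gives $S_tr_t/4\le Y_t<Mr_t$, so that $Y_tr_t\le Mr_t^2$ and $S_t<4M$. If there is no such round, we are done. Otherwise, let $\tau$ be the last one. By Eq.~\eqref{eq:S} and $\log(1+v)\ge2v/3$ on $[0,1]$, every round satisfies $r_t^2\le48B\log(S_{t+1}/S_t)$. The rounds of the second kind therefore contribute at most
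\[
M\sum_{t=1}^{\tau}r_t^2\le M\left(1+48B\log\frac{S_\tau}{S_1}\right)\le M\,(1+48B\log_+M).\qedhere
\]
\end{proof}

The telescoping step is the one-dimensional form of the familiar elliptical potential argument \citep[Chapter~19]{lattimore2020}.

\subsection{Choosing $M$: Proof of Theorem~\ref{thm:main}}\label{sec:tune}

Let $N:=\E\sum_{t=1}^T(1-x_{t,i^\ast})$ be the expected number of rounds with $i_t\ne i^\ast$. Insert Lemma~\ref{lem:charge} into Eq.~\eqref{eq:reduction}, and use Eq.~\eqref{eq:moment} and $B>1$. In every environment and for every $M>0$, we obtain
\begin{equation}\label{eq:master}
\gR_T\le4\sigma^\alpha M^{1-\alpha}N+BM\,(2+96\log_+M)+4B+2\sigma\min\{K,T\}.
\end{equation}

\noindent\textbf{Adversarial Cases.}
Take $M=M^{\mathrm{adv}}$, so that $BM=\sigma B^{1-1/\alpha}T^{1/\alpha}$. Since $N\le T$, the first term is at most $4BM$. The last term is at most $2\sigma K^{1-1/\alpha}T^{1/\alpha}\le3BM$. This proves Eq.~\eqref{eq:explicit}. If $\sigma^\alpha T\ge K$, then $K\le\sigma K^{1-1/\alpha}T^{1/\alpha}$, and Eq.~\eqref{eq:adv} follows.

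\medskip
\noindent\textbf{Stochastic Cases.}
Take $M=M^{\mathrm{sto}}$. The first term equals $\Delta_{\min}N/2$, which is at most $\gR_T/2$. Since $\Delta_{\min}\le2\sigma$, we have $M\ge\sigma$, so the last term is at most $3BM$. Subtracting $\gR_T/2$ and doubling proves Eq.~\eqref{eq:explicit}. If $\sigma^\alpha\ge2\Delta_{\min}$, then $1\le\log M\le\frac4{\alpha-1}\log(\sigma^\alpha/\Delta_{\min})$, and Eq.~\eqref{eq:sto} follows.\qed

\section{Conclusion}

This paper derives both regret guarantees of \texttt{uniINF} from the single bound in Eq.~\eqref{eq:master}. The proof has two steps: \textit{i)} charge the stability, penalty, and skipping costs of each round to $Y_tr_t$, and \textit{ii)} sum the charges by comparing $r_t$ with $Y_t/M$. As in the original theorem, the stochastic bound depends on the gaps only through $\Delta_{\min}$ and carries an extra logarithm. By Proposition~\ref{prop:tight}, removing that logarithm for all instances would require changing the algorithm.

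\section*{Reproducibility Statement}
The results are theoretical. Sections~4 and~5 and Appendix~\ref{app:ftrl} contain the entire proof of Theorem~\ref{thm:main}, which invokes no result from the bandit literature.

\begin{thebibliography}{99}

\bibitem[Bubeck and Slivkins(2012)]{bubeck2012}
S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. In \textit{COLT}, 2012.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \textit{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem[Chen et~al.(2025)]{chen2025}
Y.~Chen, J.~Huang, Y.~Dai, and L.~Huang. uniINF: Best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. In \textit{ICLR}, 2025. arXiv:2410.03284.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.~Chen, Y.~Liu, J.~Huang, Y.~Du, and L.~Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.

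\bibitem[Do and Nguyen(2026)]{do2026}
N.~T. Do and D.~H. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \textit{COLT}, 2014.

\bibitem[Genalti and Metelli(2026)]{genalti2026}
G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

\bibitem[Genalti et~al.(2024)]{genalti2024}
G.~Genalti, L.~Marsigli, N.~Gatti, and A.~M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. In \textit{COLT}, 2024.

\bibitem[Huang et~al.(2022)]{huang2022}
J.~Huang, Y.~Dai, and L.~Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. In \textit{ICML}, 2022. arXiv:2201.11921.

\bibitem[Ito et~al.(2022)]{ito2022}
S.~Ito, T.~Tsuchiya, and J.~Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. In \textit{COLT}, 2022. arXiv:2206.06810.

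\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Shibukawa and Ito(2026)]{shibukawa2026}
Y.~Shibukawa and S.~Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \textit{COLT}, 2018. arXiv:1801.03265.

\bibitem[Zhao et~al.(2025)]{zhao2025}
C.~Zhao, S.~Ito, and S.~Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

\bibitem[Zimmert and Seldin(2019)]{zimmert2019}
J.~Zimmert and Y.~Seldin. An optimal algorithm for stochastic and adversarial bandits. In \textit{AISTATS}, 2019.

\end{thebibliography}

\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

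\section{Main Regret: Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

\begin{proof}
Define $F_{T+1}$ and $\vx_{T+1}$ as in Algorithm~\ref{alg}. Fix $t\in[T]$ and set
\[
q_i:=\frac{x_{t+1,i}}{x_{t,i}},\qquad a_i:=\frac{\ell^{\Skip}_{t,i_t}}{S_t}\big(\one[i=i_t]-x_{t,i}\big).
\]
By Eq.~\eqref{eq:sandwich}, $|a_{i_t}|=\sum_{i\ne i_t}|a_i|\le r_t/4$. Thus $|a_i|\le1/4$ for all $i$, and $\sum_ia_i^2\le r_t^2/8$. Since $\sum_ix_{t,i}(1-q_i)=0$,
\[
\langle\vx_t-\vx_{t+1},\wt\vl_t\rangle=\ell^{\Skip}_{t,i_t}(1-q_{i_t})=S_t\sum_ia_i(1-q_i).
\]
The minimizer $\vx_t$ lies in the relative interior of the simplex, so $\langle\nabla F_t(\vx_t),\vx_{t+1}-\vx_t\rangle=0$, and hence
\[
F_t(\vx_{t+1})-F_t(\vx_t)=S_t\sum_i(q_i-1-\log q_i).
\]
Moreover, $F_{t+1}(\vx)\ge F_t(\vx)+\langle\vx,\wt\vl_t\rangle$, because $S_{t+1}\ge S_t$ and $\psi\ge0$. These three facts give
\begin{align*}
\langle\vx_t,\wt\vl_t\rangle+F_t(\vx_t)-F_{t+1}(\vx_{t+1})
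&\le S_t\sum_i\big(a_i+1-(1+a_i)q_i+\log q_i\big)\\
&\le S_t\sum_i\big(a_i-\log(1+a_i)\big)\le S_t\sum_ia_i^2\le\frac{S_tr_t^2}8 .
\end{align*}
The second inequality is $1-v\le-\log v$ at $v=(1+a_i)q_i>0$. The third is $a-\log(1+a)\le a^2$ for $a\ge-1/2$. Now sum over $t$, and use $F_1(\vx_1)\ge0$ and $F_{T+1}(\vx_{T+1})\le F_{T+1}(\vu)=\sum_t\langle\vu,\wt\vl_t\rangle+S_{T+1}\psi(\vu)$.
\end{proof}

\section{Discussions on Theorem~\ref{thm:main} (Additive Term and Extra Logarithm)}\label{app:tight}

This section is not used in the proof of Theorem~\ref{thm:main}. Consider the deterministic environment with $\ell_{t,1}=0$ and $\ell_{t,i}=\sigma$ for $i\ge2$. It satisfies both assumptions, with $\Delta_{\min}=\sigma$ and $(\sigma^\alpha/\Delta_{\min})^{1/(\alpha-1)}=\sigma$.

\begin{proposition}[Lower Bounds for \texttt{uniINF}]\label{prop:tight}
In this environment,
\begin{align*}
\text{(i)}\quad&\gR_T\ge4(K-1)\log\Big(1+\frac{\sigma T}{4K}\Big)&&\text{for all }\sigma>0,\\
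\text{(ii)}\quad&\gR_T\ge\frac\sigma2\min\Big\{T,\ 32B\log\frac\sigma2\Big\}&&\text{for all }\sigma\ge2.
\end{align*}
\end{proposition}

\begin{proof}
(i) Let $L_{t,i}:=\sum_{s<t}\wt\ell_{s,i}\ge0$. Then $L_{t,1}=0$ and $\E[L_{t,i}]\le\sigma(t-1)$. First-order optimality gives $1/x_{t,i}=1/x_{t,1}+L_{t,i}/S_t$. Hence $x_{t,1}$ is the largest entry of $\vx_t$, and $1/x_{t,i}\le K+L_{t,i}/4$. By Jensen's inequality,
\[
\gR_T=\sigma\sum_{t=1}^T\sum_{i\ge2}\E[x_{t,i}]\ge\sum_{t=1}^T\frac{\sigma(K-1)}{K+\sigma(t-1)/4}\ge\int_0^T\frac{\sigma(K-1)}{K+\sigma s/4}\,ds,
\]
and the integral equals the claimed bound.

(ii) Eq.~\eqref{eq:S} gives $S_t\le4\exp((t-1)/(32B))$, so $S_t\le2\sigma$ whenever $t-1\le32B\log(\sigma/2)$. If $\vx_t$ is uniform in such a round, then $C_{t,i}\le S_t/2\le\sigma$ for all $i$, and so $\wt\vl_t=\bm0$. By induction, $\vx_t$ is uniform in all these rounds. Each of them contributes at least $\sigma/2$ to the regret, and no round contributes a negative amount.
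\end{proof}

Fix $K$ and $\gamma\in(1/\alpha,1)$, take $\sigma=T^{-\gamma}$, and let $T\to\infty$. By (i), the regret is $\Omega(K\log T)$, while the rates in Eqs.~\eqref{eq:adv} and~\eqref{eq:sto} both tend to zero. So neither rate holds uniformly in $\sigma$, and the additive term in Eq.~\eqref{eq:explicit} has the right order. For $\sigma\ge4$ and large $T$, (ii) gives $\gR_T=\Omega(K\sigma\log T\cdot\log\sigma)$, which matches Eq.~\eqref{eq:sto} including its last logarithm.

\end{document}
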